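\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{$L^2$-Stability for STFT phase retrieval with an arbitrary window}
\author{Claude}
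\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for every nonzero window in $L^2(\R^d)$, the short-time Fourier transform does $L^2$-local stable phase retrieval on a dense set of signals. This set has full measure for an explicit probability measure that does not depend on the window. We also show that for a generic window it contains no nonzero finite linear combination of Hermite functions.
\end{abstract}

\maketitle

\section{Introduction}

In short-time Fourier transform (STFT) phase retrieval, one observes the modulus of
\[
V_gf(x,\omega)=\ee^{\ii x\cdot\omega/2}\int_{\R^d}f(t)\overline{g(t-x)}\,\ee^{-\ii t\cdot\omega}\dd t
\]
and wants to determine the signal $f\in L^2(\R^d)$ up to a constant phase. This is the basic model of ptychography. There the window $g$ is the probe produced by the apparatus, so one wants results that assume as little as possible about it.

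We give $\R^{2d}$ the measure $\mathrm{d}m=(2\pi)^{-d}\mathrm{d}x\,\mathrm{d}\omega$, so that $\|V_gf\|=\|g\|\|f\|$. Unmarked norms are $L^2$ norms.

\begin{definition}
The \emph{local stability constant} $C_g(f)\in[0,\infty]$ is the infimum of all $C$ such that
\begin{equation}\label{eq:def}
\inf_{|c|=1}\|f-ch\|\le C\,\bigl\||V_gf|-|V_gh|\bigr\|\qquad\text{for all }h\in L^2(\R^d).
\end{equation}
If it is finite, we say that $V_g$ does \emph{local stable phase retrieval at $f$}.
\end{definition}

The first nonzero pairs with $C_g(f)<\infty$ were found by Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT}. In their examples $g$ is a Hermite function and $f$ is a finite linear combination of Hermite functions. They ask whether their result extends to other windows that do phase retrieval, and how large the set of stable pairs is \cite[Section~3.1, Questions (2) and (4)]{BDPRT}.

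In this article we show that stability on a dense set holds for \emph{every} nonzero window. We assume no decay, no smoothness and no support condition. We do not even assume that the window does phase retrieval.

\subsection{History and preliminaries}
Phase retrieval from a frame is never uniformly stable in infinite dimensions \cite{CCD,AG}. For every window, $C_g(f)=\infty$ on a dense set of signals \cite{AAFG,APTW}. A positive result must therefore select the signal.

For the Gaussian window, Alaifari, Daubechies, Grohs and Yin \cite{ADGY} and Grohs and Rathmair \cite{GR1,GR2} used complex analysis to prove stability with the data measured in Sobolev norms. A dense set of signals that are stable in this weaker sense was given in \cite{APTW}. Rathmair \cite{Rathmair} treated certain other windows, including the one-sided exponential. His estimates use $L^4$-type distances, and they require a Poincar\'e inequality and a zero-free ambiguity function.

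To our knowledge, the Hermite windows of \cite[Theorem~1.5]{BDPRT} are the only windows, up to symmetries, for which \eqref{eq:def} has been established at a nonzero signal in the literature. A related estimate for squares in Fock space is proved in \cite{BR}. The method of \cite{BDPRT} rests on the rotational symmetry and the explicit basis of the range of $V_g$. A general window offers neither, and its slowly decaying tails may couple distant parts of phase space.

\subsubsection{Phase space notation}
The facts recalled here can be found in \cite{Folland}. Inner products are linear in the first variable. For $z=(x,\omega)$ and $v=(v',v'')$ in $\R^{2d}$, put
\[
W(z)u(t)=\ee^{\ii\omega\cdot(t-x/2)}u(t-x),\qquad A_v=v'\cdot t-\ii v''\cdot\nabla,\qquad J(x,\omega)=(-\omega,x).
\]
Then $V_gf(z)=\langle f,W(z)g\rangle$. For $v\neq0$ the operator $A_v$ is self-adjoint and has no eigenvalues. We have
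\begin{equation}\label{eq:weyl}
W(z)W(y)=\ee^{\ii z\cdot Jy/2}W(z+y),\qquad \ee^{\ii A_v}=W(Jv),\qquad W(z)^*A_vW(z)=A_v+v\cdot z.
\end{equation}
Moyal's identity gives
\begin{equation}\label{eq:moyal}
\int \ee^{\ii v\cdot z}\,V_gu\,\overline{V_gu'}\dd m(z)=\langle \ee^{\ii A_v}u,u'\rangle\,\overline{\langle \ee^{\ii A_v}g,g\rangle}.
\end{equation}
To each symmetric symplectic matrix $S$ corresponds a unitary operator $U$ with $UW(y)U^*=W(Sy)$, and hence $U^*A_vU=A_{Sv}$. The Hermite basis is denoted by $(\varphi_k)_{k\in\N^d}$, and $\varphi=\varphi_0=\pi^{-d/4}\ee^{-|t|^2/2}$.

\subsubsection{Restriction to lines}
For a function $G$ on $\R^{2d}$ and a unit vector $\theta$, set
\[
G^\theta(y;s)=\ee^{-\ii sy\cdot\theta/2}\,G(y-sJ\theta),\qquad s\in\R.
\]
The maps $G\mapsto G^\theta(\cdot\,;s)$ form a unitary group on $L^2(\R^{2d})$. By \eqref{eq:weyl},
\begin{equation}\label{eq:line}
(V_gh)^\theta(y;s)=\langle h,W(y)\ee^{-\ii sA_\theta}g\rangle .
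\end{equation}
The \emph{spectrum} of a tempered function is the support of its Fourier transform, normalized so that $\ee^{\ii\nu s}$ has spectrum $\{\nu\}$. Let $a(\theta)\in[-\infty,\infty)$ be the infimum of the support of the spectral measure of $A_\theta$ at $g$. Then \eqref{eq:line}, as a function of $s$, has spectrum in $[a(\theta),\infty)$. For example, $a(\theta)$ is finite if $g$ has compact support and $\theta\in\R^d\times\{0\}$.

\subsection{Main results}

\begin{theorem}[Local stability for every window]\label{thm:main}
For each $d\ge1$ there is a Borel probability measure $\PP$ on $L^2(\R^d)$, of full support and concentrated on Schwartz functions, such that for every $g\in L^2(\R^d)\setminus\{0\}$,
\[
C_g(f)<\infty\qquad\text{for $\PP$-almost every }f.
\]
In particular, $V_g$ does local stable phase retrieval on a dense subset of $L^2(\R^d)$.
\end{theorem}

The measure $\PP$ is the law of the random series \eqref{eq:f}. The theorem also determines the size of the stable set in the senses of measure and category.

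\begin{corollary}
Any countable family of nonzero windows has a common dense set of stable signals. For each nonzero window, the set of stable signals has full $\PP$-measure and is meagre. The set of stable pairs $(f,g)$ has full $\PP\otimes\PP$-measure and is meagre.
\end{corollary}

\begin{proof}
The sets $\{(f,g):C_g(f)\le k\}$ are closed, because both sides of \eqref{eq:def} are continuous. They and their sections at fixed $g$ have empty interior by \cite{AAFG,APTW}. The rest follows from Theorem~\ref{thm:main} and Fubini's theorem.
\end{proof}

One might hope to use the Hermite span as the dense set, as in \cite{BDPRT}. Our second result shows that this fails for windows arbitrarily close to the Gaussian.

\begin{theorem}[Generic instability of the Hermite span]\label{thm:hermite}
There is a dense $G_\delta$ set of windows $g\in L^2(\R^d)$ for which $C_g(f)=\infty$ at every nonzero finite linear combination $f$ of Hermite functions.
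\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses compactness and gives no numerical bound for $C_g(f)$. The exceptional null set is allowed to depend on $g$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

Throughout this section $g$ is fixed and $\|g\|=1$.

\subsection{Outline of the proof}
We borrow one principle from the circle estimates of \cite[Section~2.4]{BDPRT}: if a function has only positive frequencies, then its real and imaginary parts have equal mass. The task is to build a signal to which this principle applies whatever the window is.

\medskip\noindent
\textbf{The reduction to infinity (Section~\ref{sec:reduction}).}
An instability at a well localized signal produces a limiting perturbation $H$ near points $z_n\to\infty$ with $z_n/|z_n|\to\theta$. On lines parallel to $J\theta$, the spectrum of $H$ lies in $[a(\theta),\infty)$ and does not reduce to the endpoint.

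\medskip\noindent
\textbf{The random signal and frequency localization (Sections~\ref{sec:signal} and~\ref{sec:localization}).}
We take $f$ to be a sum of random wave packets, squeezed in the radial direction, whose amplitudes decay slightly faster than exponentially. The decay forces the packets that matter near $z_n$ to have frequencies at most $a(\theta)+o(1)$ on these lines.

\medskip\noindent
\textbf{Breaking ties (Section~\ref{sec:ties}).}
Separation of frequencies is not enough, since a long sum can have an almost arbitrary phase outside a small set. We therefore multiply the amplitudes by heavy-tailed random factors. At most points only boundedly many packets then matter, apart from those near the origin, which act as a single packet. Thus $V_gf$ is close to an exponential polynomial of bounded order along short segments.

\medskip\noindent
\textbf{Finishing the proof (Sections~\ref{sec:lines} and~\ref{sec:finish}).}
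The principle above applies to such polynomials. Used at two scales, it confines the spectrum of $H$ to $\{a(\theta)\}$, which is a contradiction.

\subsection{The reduction to infinity}\label{sec:reduction}
For $F,H\in\C$ and $t>0$ we have
\begin{equation}\label{eq:identity}
2\re(\overline FH)+t|H|^2=\frac{|F+tH|-|F|}{t}\,\bigl(|F+tH|+|F|\bigr).
\end{equation}
The first step of the next proof adapts the weak compactness argument of \cite[Proposition~2.3]{BDPRT}. The second is a concentration-compactness argument.

\begin{proposition}\label{prop:reduction}
Let $f\ne0$ belong to the domain of $\ee^{A_v}$ for every unit vector $v$, and suppose that $C_g(f)=\infty$. Then there are $z_n\in\Z^{2d}$ with $|z_n|\to\infty$ and $z_n/|z_n|\to\theta$, numbers $t_n>0$, and functions $H_n\to H$ in $L^2_{\rm loc}(\R^{2d})$ with the following properties. Write $F_n=V_g(W(z_n)^*f)$ and $a=a(\theta)$.
\begin{enumerate}[(a)]
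\item $D_n:=(|F_n+t_nH_n|-|F_n|)/t_n\to0$ in $L^2_{\rm loc}$.
\item For a.e.\ $y$, the function $H^\theta(y;\cdot)$ belongs to $L^2((1+|s|)^{-2d-1}\mathrm{d}s)$ and has spectrum in $[a,\infty)$.
\item For a set of $y$ of positive measure, this spectrum contains a point larger than $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: The perturbations tend weakly to zero.}
After adjusting phases, there are $\tau_n>0$ and unit vectors $h_n$ such that $\langle f+\tau_nh_n,f\rangle\ge0$ and
\[
\Delta_n:=\bigl(|V_gf+\tau_nV_gh_n|-|V_gf|\bigr)/\tau_n\quad\text{satisfies}\quad\|\Delta_n\|\le1/n.
\]
We have $\tau_n\le2\|f\|+\tau_n/n$. Along a subsequence, $\tau_n\to\tau<\infty$, $h_n\rightharpoonup h$ and $\Delta_n\to0$ a.e. Since $V_gh_n\to V_gh$ pointwise, \eqref{eq:identity} yields
\[
2\re(\overline{V_gf}\,V_gh)+\tau|V_gh|^2=0.
\]
We insert this in \eqref{eq:moyal}, noting that $\langle\ee^{\ii A_v}g,g\rangle\neq0$ for small $v$.

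Suppose that $\tau>0$, and put $f'=f+\tau h$. For each unit vector $v$, the spectral measures of $A_v$ at $f$ and $f'$ have Fourier transforms that agree near $0$. The first measure has a two-sided exponential moment. Hence the two measures have the same moments and coincide. Thus $\langle W(z)f',f'\rangle=\langle W(z)f,f\rangle$ for all $z$, so $f'=cf$ with $|c|=1$. As $\langle f',f\rangle\ge0$, we get $h=0$.

Suppose that $\tau=0$. The function $s\mapsto\langle\ee^{\ii sA_v}h,f\rangle+\langle\ee^{\ii sA_v}f,h\rangle$ is real analytic and vanishes near $0$, so it vanishes identically. Since $v$ is arbitrary, the operator $\langle\cdot,f\rangle h+\langle\cdot,h\rangle f$ is zero. As $\langle h,f\rangle$ is real, again $h=0$.

\medskip\noindent
\emph{Step 2: The choice of $z_n$.}
Let $\Pi$ be the orthogonal projection onto $V_g(L^2)$. Choose $\varepsilon\in(0,1)$ so that $|\langle\ee^{\ii A_v}g,g\rangle|^2\ge15/16$ for $|v|\le\varepsilon$, and so that
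\begin{equation}\label{eq:noatom}
\|\mathbf 1_I(A_v)g\|\le\tfrac12\quad\text{for all unit vectors $v$ and all intervals $I$ of length }2\varepsilon.
\end{equation}
This is possible because the spectral measures have no atoms and depend weakly continuously on $v$.

Let $\chi$ be a Schwartz function with spectrum in $\{|v|\le\varepsilon\}$ and $\int|\chi|^2\dd z=1$, and let $\chi_z=\chi(\cdot-z)$. For a bounded operator $T$ and $G\in L^2$, Parseval's identity for Fourier series gives
\[
\sum_{z\in\Z^{2d}}\|T(\chi_zG)\|^2=\int|\widehat\chi(v)|^2\,\|T(\ee^{\ii v\cdot}G)\|^2\dd v,
\]
where $\widehat\chi$ is the unitary Fourier transform. With \eqref{eq:moyal}, this shows that
\[
\sum_z\|\chi_zV_gh_n\|^2=1,\qquad\sum_z\|(1-\Pi)(\chi_zV_gh_n)\|^2\le\tfrac1{16}.
\]
For $k\ge1$ choose $g_k=\int\psi_k(v)W(v)g\dd v$, with $\psi_k\in C_c^\infty$, such that $\|g-g_k\|\le2^{-k}$. Put
\[
B_n(z)=\int(1+|x-z|)^{-2d-1}\Bigl(|V_gh_n|^2+n^2|\Delta_n|^2+\sum_k2^k|V_{g-g_k}h_n|^2\Bigr)\dd m(x).
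\]
Then $\sum_zB_n(z)\le C_d$. By Step 1, $\|\chi_zV_gh_n\|\to0$ for each fixed $z$. Comparing the sums over $z$, we find $z_n\to\infty$ with
\begin{equation}\label{eq:select}
4\|(1-\Pi)(\chi_{z_n}V_gh_n)\|^2+\frac{B_n(z_n)}{4C_d}<\|\chi_{z_n}V_gh_n\|^2=:m_n^2.
\end{equation}
Set $h_n'=W(z_n)^*h_n/m_n$, $H_n=V_gh_n'$ and $t_n=\tau_nm_n$. We may assume that $z_n/|z_n|\to\theta$.

\medskip\noindent
\emph{Step 3: The limit.}
Inequality \eqref{eq:select} gives (a), and it bounds $H_n$ in $L^2((1+|x|)^{-2d-1}\mathrm{d}x)$. It also shows that $H_n-V_{g_k}h_n'$ is $O(2^{-k/2})$ in this space. The function $V_{g_k}h_n'$ is obtained from $H_n$ by a fixed integral operator whose kernel is smooth and supported within a bounded distance of the diagonal. Hence $(H_n)$ is precompact in $L^2_{\rm loc}$. Along a subsequence, $H_n\to H$ in $L^2_{\rm loc}$ and $\chi H_n\to\chi H$ in $L^2$.

The unitary map $G\mapsto\ee^{-\ii z_n\cdot Jy/2}G(z_n+y)$ sends $V_gu$ to $V_g(W(z_n)^*u)$, so it commutes with $\Pi$. Therefore
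\begin{equation}\label{eq:PiH}
\|\chi H\|=1,\qquad\|(1-\Pi)(\chi H)\|\le\tfrac12.
\end{equation}
For (b), test \eqref{eq:line} against a countable dense family of Schwartz functions of $s$ with spectrum below $a$. The weighted bound allows us to pass to the limit.

Suppose that (c) fails. Since $H\neq0$, the number $a$ is finite. For a.e.\ $y$, the function $(\chi H)^\theta(y;\cdot)$ has spectrum in $I=[a-\varepsilon,a+\varepsilon]$. Thus $\chi H$ is fixed by the spectral projection of the group $G\mapsto G^\theta(\cdot\,;s)$ that corresponds to $I$. By \eqref{eq:line}, this projection sends $V_gu$ to $V_{\mathbf 1_I(A_\theta)g}u$. Now \eqref{eq:noatom} gives $\|\Pi(\chi H)\|\le\frac12$, which contradicts \eqref{eq:PiH}.
\end{proof}

\subsection{The random signal}\label{sec:signal}
Nothing in this subsection depends on $g$. Fix
\[
\alpha=\tfrac1{200},\qquad\Phi(r)=r^{1+2\alpha}.
\]
For $\mu\in\Z^{2d}\setminus\{0\}$ let $\delta_\mu=|\mu|^{-3\alpha}$. Let $S_\mu$ be the symmetric symplectic matrix that multiplies $\mu$ by $\delta_\mu$, multiplies $J\mu$ by $\delta_\mu^{-1}$, and fixes the vectors orthogonal to both. Let $U_\mu$ be the corresponding unitary operator. Our packets are indexed by
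\[
\I=\{j=(\mu,\lambda):\mu\in\Z^{2d}\setminus\{0\},\ \lambda\in S_\mu\Z^{2d}\},\qquad|j|=|\mu|+|\lambda|.
\]
Here $\mu$ determines the shape of the packet and $\lambda$ is its position. There are $O(R^{4d})$ indices with $|j|\le R$.

Let $\xi_j$ be exponential random variables with mean $|j|^{\alpha/4}$, and let $\zeta_{j,k}$ be standard complex Gaussians, all independent. Define
\begin{equation}\label{eq:f}
f=\sum_{j\in\I}w_j\,W(\lambda)U_\mu\eta_j,\qquad
w_j=\ee^{\xi_j-\Phi(|\lambda|)-\delta_\mu|\lambda-\mu|},\qquad
\eta_j=\sum_{k\in\N^d}3^{-|k|/2}\zeta_{j,k}\varphi_k,
\end{equation}
where $|k|=k_1+\dots+k_d$. We use $\PP$ both for the underlying probability and for the law of $f$. We write $\E_\eta$ for the conditional expectation given $(\xi_j)$.

By separating the cases $|\lambda|\ge|\mu|/2$ and $|\lambda|<|\mu|/2$, we see that
\begin{equation}\label{eq:decay}
\Phi(|\lambda|)+\delta_\mu|\lambda-\mu|\ge c|j|^{1-3\alpha}.
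\end{equation}
By the Borel--Cantelli lemma, almost surely the event
\[
\Omega_r=\{\xi_j\le\max(r^\alpha,|j|^{\alpha/2})\text{ for all }j\}
\]
holds for all large $r$.

\begin{lemma}\label{lem:signal}
Almost surely, \eqref{eq:f} converges absolutely in $L^2$ to a nonzero function that lies in the domain of $\ee^{A_v}$ for every unit vector $v$. In particular $f$ is a Schwartz function. Its law has full support.
\end{lemma}

\begin{proof}
Writing $A_v$ in terms of creation and annihilation operators gives
\[
\|A_v^l\varphi_k\|\le(\sqrt2|v|)^l\sqrt{(|k|+l)!/|k|!}\le(2|v|)^l\sqrt{l!}\;2^{|k|/2}.
\]
Hence $\|\ee^{A_v}\eta_j\|\le C\ee^{4|v|^2}Y_j$ for all $v$, where $Y_j=\sum_k(2/3)^{|k|/2}|\zeta_{j,k}|$ has finite mean. For $|v|\le1$ it follows that
\[
w_j\|\ee^{A_v}W(\lambda)U_\mu\eta_j\|\le Cw_j\,\ee^{|\lambda|+4|\mu|^{6\alpha}}Y_j.
\]
This is almost surely summable, by \eqref{eq:decay} and the superlinear growth of $\Phi$. Given $(\xi_j)$, the vector $f$ is Gaussian with injective covariance. It is therefore almost surely nonzero, and its law has full support.
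\end{proof}

Let $p(u)\le\|u\|$ be the standard deviation of $\langle\eta_j,u\rangle$, so that $p(u)^2=\sum_k3^{-|k|}|\langle u,\varphi_k\rangle|^2$. The functions $V_\varphi\varphi_k$ are monomials times a Gaussian. Integration in polar coordinates gives, for integers $l\ge0$,
\begin{equation}\label{eq:husimi}
3^d\int\ee^{-|x|^2}|x|^{2l}|V_\varphi u|^2\dd m(x)=\Bigl(\frac23\Bigr)^l\sum_k\frac{\Gamma(|k|+d+l)}{\Gamma(|k|+d)}\,3^{-|k|}|\langle u,\varphi_k\rangle|^2.
\end{equation}
For $l=0$ this is $p(u)^2$. We deduce a Bernstein inequality that requires no regularity of $u$. Let $\mathbf e_1,\dots,\mathbf e_{2d}$ be the standard basis of $\R^{2d}$.

\begin{lemma}\label{lem:bernstein}
Let $u\in L^2$, $B>0$ and $Q\ge1$. Suppose that $p(u)\le B$ and $p(W(\pm\mathbf e_k)u)\le\ee^QB$ for all $k$. Then
\[
p(A_v^lW(y)u)\le C_{l,d}\,(Q|v|)^lB\qquad\text{for }|y|\le c_d/Q,\quad v\in\R^{2d},\quad l\ge0,
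\]
where $A_v^l$ acts in the sense of distributions.
\end{lemma}

\begin{proof}
The measure $\mathrm{d}\varpi=3^dB^{-2}\ee^{-|x|^2}|V_\varphi u|^2\dd m$ has mass at most $1$, and
\[
p(W(y)u)^2=B^2\ee^{-|y|^2}\int\ee^{-2x\cdot y}\dd\varpi(x).
\]
The hypothesis gives $\int\ee^{c|x|}\dd\varpi\le C\ee^{2Q}$. By H\"older's inequality, $\int\ee^{c|x|/Q}\dd\varpi\le C$. For $|y|\le c/(4Q)$, the left-hand side of \eqref{eq:husimi} with $W(y)u$ in place of $u$ is therefore at most
\[
B^2\int|x+y|^{2l}\ee^{-2x\cdot y}\dd\varpi\le C_lQ^{2l}B^2.
\]
The operator $A_v$ maps $\varphi_k$ to a combination of at most $2d$ neighboring Hermite functions, with coefficients $O(|v|\sqrt{1+|k|})$. Hence $p(A_v^lW(y)u)^2$ is at most $C_l|v|^{2l}$ times the right-hand side of \eqref{eq:husimi} for $W(y)u$.
\end{proof}

\subsection{Frequency localization}\label{sec:localization}
Let $z\in\Z^{2d}$ with $r=|z|$ large. Put $\theta=z/r$ and $F_z=V_g(W(z)^*f)$, and let $|y|\le\log r$. By \eqref{eq:weyl} and \eqref{eq:line},
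\begin{equation}\label{eq:expansion}
F_z^\theta(y;s)=\sum_{j\in\I}\ee^{\ii\nu_js}b_j(s),
\end{equation}
where
\[
\nu_j=\theta\cdot(\lambda-z-y),\qquad
b_j(s)=w_j\langle\eta_j,\ee^{-\ii sA_{S_\mu\theta}}u_j\rangle,\qquad
u_j=U_\mu^*W(\lambda)^*W(z)W(y)g.
\]
Given $(\xi_j)$, the $b_j$ are independent smooth Gaussian processes, and $b_j(0)$ has standard deviation $\sigma_j=w_jp(u_j)>0$. Put
\[
\I_r=\{j:|j|\le r^2\},\qquad M=M_z(y)=\max_{j\in\I_r}\sigma_j.
\]
We call an index $j=(\mu,\lambda)$
\begin{itemize}
\item \emph{active} at $y$ if $j\in\I_r$ and $\sigma_j\ge r^{-20d}M$;
\item \emph{central} if $|j|\le r^{1/10}$;
\item \emph{near} if $|\mu-z|\le r^{3/4}$ and $|\lambda-z|\le r^{3/4}$.
\end{itemize}
Along a sequence $z_n$ we write $r_n$, $\theta_n$, $M_n$, and we often drop the subscript of $r_n$.

\begin{lemma}\label{lem:lower}
Let $r_n\to\infty$, $\theta_n\to\theta$ and $b>a(\theta)$. For all large $n$, all $|y|\le\log r_n$ and all values of $(\xi_j)$,
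\[
\log M_n(y)\ge-\Phi(r_n+\theta_n\cdot y+b).
\]
\end{lemma}

\begin{proof}
Fix $b'\in(a(\theta),b)$, and write $S=S_{z_n}$ and $U=U_{z_n}$. Let $X$ be an auxiliary random point with law $|V_\varphi(U^*g)|^2\dd m$. By \eqref{eq:moyal},
\[
\E\,\ee^{\ii v\cdot SX}=\langle\ee^{\ii A_v}g,g\rangle\,\ee^{-|Sv|^2/4}.
\]
We have $|S\theta_n|=r^{-3\alpha}$ and $\|S\|=r^{3\alpha}$. By L\'evy's continuity theorem, $\theta_n\cdot SX$ converges in law to the spectral measure of $A_\theta$ at $g$, and $r^{-4\alpha}SX\to0$ in probability. Thus $X$ belongs to
\[
E=\{x:\theta_n\cdot Sx<b',\ |Sx|\le r^{4\alpha}\}\subset\{|x|\le r^{7\alpha}\}
\]
with probability bounded away from zero.

For $j=(z_n,\lambda)$, formula \eqref{eq:husimi} gives $p(u_j)^2=3^d\,\E\,\ee^{-|X-x_j|^2}$, where $x_j=S^{-1}(\lambda-z_n-y)$. These points $x_j$ form a translate of $\Z^{2d}$. So some $x_j$ within a bounded distance of $E$ has $p(u_j)^2\ge cr^{-14d\alpha}$. For this index,
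\[
|\lambda-z_n|\le Cr^{4\alpha},\qquad|\lambda|=\theta_n\cdot\lambda+o(1)\le r+\theta_n\cdot y+b'+o(1).
\]
Since $\xi_j\ge0$, we obtain $\log\sigma_j\ge-\Phi(r+\theta_n\cdot y+b'+o(1))-Cr^\alpha$. The error terms are absorbed on replacing $b'$ by $b$, because $\Phi'(r)\ge r^{2\alpha}$.
\end{proof}

By compactness of the unit sphere, $M\ge\ee^{-\Phi(2r)}$ whenever $r$ is large. On $\Omega_r$, \eqref{eq:decay} then gives
\begin{equation}\label{eq:tail}
\sum_{j\notin\I_r}w_j\le\ee^{-r^{3/2}}\le r^{-20d}M.
\end{equation}

\begin{corollary}\label{cor:active}
Let $r_n\to\infty$, $\theta_n\to\theta$ and $a=a(\theta)$. Suppose that $\Omega_{r_n}$ holds for all large $n$, and fix $y$.
\begin{enumerate}[(a)]
\item $\limsup_n\max\{\nu_j:j\text{ active}\}\le a$.
\item For large $n$, each active index that is not near satisfies $\theta_n\cdot\lambda\le r-r^{1/3}$.
\item If $a$ is finite and there are active indices $j_n$ with $\nu_{j_n}\to a$, then
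\[
\bigl(\log M_n(y)+\Phi(r_n)\bigr)/\Phi'(r_n)\to-a-\theta\cdot y.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
An active index satisfies $r^{-20d}M\le w_j$ and $\xi_j\le r^\alpha$. For each $b>a$ and large $n$, this gives
\begin{equation}\label{eq:active}
\Phi(|\lambda|)+\delta_\mu|\lambda-\mu|-2r^\alpha\le-\log M\le\Phi(r+\theta_n\cdot y+b).
\end{equation}
Since $|\lambda|\ge r+\theta_n\cdot y+\nu_j$ and $r^\alpha=o(\Phi'(r))$, we obtain (a) and (c). We also obtain $|\lambda|\le r+O(1)$.

For (b), suppose first that $|\lambda-z_n|\ge r^{3/4}/2$. Then
\[
\theta_n\cdot\lambda=\frac{|\lambda|^2+r^2-|\lambda-z_n|^2}{2r}\le r-\frac{r^{1/2}}8+O(1).
\]
Otherwise $|\lambda-\mu|\ge r^{3/4}/2$. As $\delta_\mu\ge r^{-6\alpha}$, \eqref{eq:active} gives $|\lambda|\le r-cr^{3/4-8\alpha}$.
\end{proof}

We next estimate how fast the functions $b_j$ vary. Define a rate $\beta_j$ and a length $\ell_j$ by
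\[
(\beta_j,\ell_j)=\begin{cases}(r^{-\alpha},\,r^{\alpha/4})&\text{if $j$ is near,}\\ (r^{1/10},\,r^{-1/6})&\text{otherwise.}\end{cases}
\]
In both cases $\beta_j\ell_j\le r^{-3\alpha/4}$.

\begin{lemma}\label{lem:derivatives}
For large $r$, on $\Omega_r$, we have for all $j\in\I_r$, $|s|\le\ell_j$ and $l\ge0$ that
\[
\E_\eta|b_j^{(l)}(s)|\le C_l\,\beta_j^l\max(\sigma_j,r^{-20d}M).
\]
\end{lemma}

\begin{proof}
Let $j'=(\mu,\lambda')$ with $\lambda'=\lambda\pm S_\mu\mathbf e_k$. Up to a phase, $u_{j'}=W(\mp\mathbf e_k)u_j$. Also $\sigma_{j'}\le M$, by definition or by \eqref{eq:tail}. Finally,
\[
\log(w_j/w_{j'})\le r^\alpha+1+\Phi(|\lambda'|)-\Phi(|\lambda|).
\]
So Lemma~\ref{lem:bernstein} applies to $u=w_ju_j$ with $B=\max(\sigma_j,r^{-20d}M)$ and
\[
Q=2r^\alpha+\max_{j'}\bigl(\Phi(|\lambda'|)-\Phi(|\lambda|)\bigr)_+.
\]
The standard deviation of $b_j^{(l)}(s)$ is $p(A_v^lW(-sJv)u)$ with $v=S_\mu\theta$. It therefore suffices to show that $Q|S_\mu\theta|\le C\beta_j$.

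For any $j\in\I_r$ we have $\|S_\mu\|\le r^{6\alpha}$ and $Q\le Cr^{10\alpha}$. Hence $Q|S_\mu\theta|\le Cr^{16\alpha}\le Cr^{1/10}$.

If $j$ is near, then $\theta$ and $\hat\lambda=\lambda/|\lambda|$ are within $Cr^{-1/4}$ of $\mu/|\mu|$. Hence $|S_\mu\theta|+|S_\mu\hat\lambda|\le Cr^{-3\alpha}$, and
\[
|\lambda'|-|\lambda|\le|S_\mu\hat\lambda|+\|S_\mu\|^2/(2|\lambda|)\le1.
\]
Thus $Q\le Cr^{2\alpha}$ and $Q|S_\mu\theta|\le Cr^{-\alpha}$.
\end{proof}

\subsection{Breaking ties}\label{sec:ties}
Adding independent exponential variables to a list of numbers makes near-ties for the maximum unlikely. This device is known from randomized graph decompositions \cite{MPX}. We need a version for several lists at once. Put $\varepsilon_r=20d\,r^{-\alpha/40}\log r$.

\begin{lemma}\label{lem:ties}
Let $q\ge1$ and let $r$ be large.
\begin{enumerate}[(a)]
\item At a given $y$, more than $q$ noncentral indices are active with probability at most $\varepsilon_r^q$.
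\item Fix $y_1,\dots,y_{3q}$. With probability at most $C_q\varepsilon_r^q$, there are distinct noncentral indices $j_1,\dots,j_{3q}$ such that, for each $k$, both $j_k$ and some other index are active at $y_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=20d\log r$. The variable $X_j(y)=\log\sigma_j$ is $\xi_j$ plus a deterministic number. For noncentral $j$ the mean of $\xi_j$ is at least $r^{\alpha/40}$, so
\begin{equation}\label{eq:hazard}
\PP(x\le X_j\le x+\Lambda)\le\varepsilon_r\,\PP(X_j\ge x)\qquad(x\in\R).
\end{equation}
Let $X_{(1)}>X_{(2)}>\cdots$ be the values $X_j(y)$ for noncentral $j\in\I_r$. Let $Z_l(y)$ count those that are at least $X_{(l+1)}-\Lambda$. If $Z_l(y)>n\ge l$, then at least $n-l$ of the $n$ largest values lie within $\Lambda$ of $X_{(n+1)}$. Condition on the set of indices of the $n$ largest values and on all the other values. These $n$ variables are then independent, each conditioned to exceed $X_{(n+1)}$. By \eqref{eq:hazard},
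\[
\PP(Z_l(y)>n)\le\binom nl\varepsilon_r^{n-l}.
\]
The case $l=0$ gives (a). The case $l=q$ gives $\E Z_q(y)^q\le C_q$.

For (b), choose a second active index $j_k'\ne j_k$ at each $y_k$. Draw an arrow $k\to k'$ when $j_k'=j_{k'}$. This graph has no loops and has out-degree at most one, so it is $3$-colorable. We can therefore keep $q$ of the points with no arrows between them. At the cost of a factor $\binom{3q}{q}$, assume that they are $y_1,\dots,y_q$.

For a fixed tuple $\mathbf j=(j_1,\dots,j_q)$ of distinct noncentral indices in $\I_r$, put
\[
Y_k=\max\{X_j(y_k):j\in\I_r\setminus\{j_1,\dots,j_q\}\}.
\]
Since $j_k'$ competes in this maximum, our event implies that for some $\mathbf j$ we have $|X_{j_k}(y_k)-Y_k|\le\Lambda$ for all $k$. Condition on the variables outside $\mathbf j$ and use \eqref{eq:hazard}. The probability is at most
\[
(2\varepsilon_r)^q\sum_{\mathbf j}\PP\bigl(X_{j_k}(y_k)\ge Y_k-\Lambda\text{ for all }k\bigr)
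\le(2\varepsilon_r)^q\,\E\prod_{k=1}^qZ_q(y_k)\le C_q\varepsilon_r^q.
\]
Here we used $Y_k\ge X_{(q+1)}(y_k)$ and H\"older's inequality.
\end{proof}

We now replace the terms of \eqref{eq:expansion} by Taylor approximations. Let $N=200d/\alpha$. Put $\nu_j'=-r$ if $j$ is central and $\nu_j'=\nu_j$ otherwise. For active $j$, let $\pi_j(s)$ be $\ee^{\ii\nu_j's}$ times the Taylor polynomial of degree $N-1$ of $\ee^{\ii(\nu_j-\nu_j')s}b_j(s)$ at $0$. For all other $j$, let $\pi_j=0$.

\begin{definition}
The following notions refer to a given $z$ and to points of the ball $|y|\le\log r$.
\begin{enumerate}[(i)]
\item The point $y$ is \emph{regular} if at most $N$ noncentral indices are active and
\begin{equation}\label{eq:regular}
r^{-6d}M\le|F_z(y)|\le r^{6d}M,\qquad
\sum_{j\in\I}\sup_{|s|\le\ell_j}|\ee^{\ii\nu_js}b_j(s)-\pi_j(s)|\le r^{-6d-1}M.
\end{equation}
\item The point $y$ is \emph{simple} if exactly one index $j$ is active, this index is near, and
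\begin{equation}\label{eq:simple}
\sup_{|s|\le\ell_j}|b_j(s)-b_j(0)|\le r^{-\alpha/4}|b_j(0)|.
\end{equation}
\item A tuple $(y_1,\dots,y_{6N})$ is \emph{exceptional} if no $y_k$ is simple and there are distinct near indices $j_1,\dots,j_{6N}$ with $j_k$ active at $y_k$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:structure}
Let $\gamma$ be the standard Gaussian measure on $\R^{2d}$. Almost surely, as $|z|\to\infty$ in $\Z^{2d}$,
\[
\gamma\{\text{regular points}\}\to1,\qquad\gamma^{\otimes6N}\{\text{exceptional tuples}\}\to0.
\]
\end{proposition}

\begin{proof}
We show that a given point of the ball fails to be regular, or a given tuple is exceptional, only on a subset of $\Omega_r$ of probability $O(r^{-4d})$. Since $\sum_{z\neq0}|z|^{-4d}<\infty$, Fubini's theorem then gives the result.

The number of active indices is controlled by Lemma~\ref{lem:ties}(a), because $\varepsilon_r^N=O(r^{-4d})$. Given $(\xi_j)$, the variable $F_z(y)$ is a complex Gaussian with variance between $M^2$ and $Cr^{8d}M^2$. So the first part of \eqref{eq:regular} fails with probability $O(r^{-4d})$.

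Consider the sum in \eqref{eq:regular}. For inactive $j\in\I_r$, Lemma~\ref{lem:derivatives} with $l=0,1$ bounds the conditional mean of the $j$th term by $Cr^{-20d}M$. For active $j$ we have $|\nu_j-\nu_j'|\le2\beta_j$. Taylor's formula with integral remainder then bounds this mean by $C(\beta_j\ell_j)^NM\le Cr^{-20d}M$. With \eqref{eq:tail}, the whole sum has conditional mean $O(r^{-12d}M)$. By Markov's inequality, the second part of \eqref{eq:regular} fails with probability $O(r^{1-6d})$.

An exceptional tuple has either $3N$ points at which a second index is active, or $3N$ points at which only $j_k$ is active and \eqref{eq:simple} fails. Lemma~\ref{lem:ties}(b) handles the first case. In the second case, $(\xi_j)$ determines the indices $j_k$. They are distinct, so the failures are conditionally independent. Each failure implies
\[
|b_j(0)|\le r^{-\alpha/4}M\qquad\text{or}\qquad\sup_{|s|\le\ell_j}|b_j(s)-b_j(0)|>r^{-\alpha/2}M.
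\]
As $\sigma_j=M$, this has conditional probability $O(r^{-\alpha/4})$ by Lemma~\ref{lem:derivatives}. The second case thus has probability $O(r^{-3N\alpha/4})$.
\end{proof}

\subsection{Line estimates}\label{sec:lines}
An \emph{exponential polynomial of order at most $L$} is a function $P(s)=\sum_kQ_k(s)\ee^{\ii\omega_ks}$, where the frequencies $\omega_k$ are real and the $Q_k$ are polynomials with $\sum_k(1+\deg Q_k)\le L$. The Tur\'an--Nazarov inequality \cite{Nazarov} states that
\begin{equation}\label{eq:nazarov}
\sup_I|P|\le\bigl(C|I|/|E|\bigr)^{L-1}\sup_E|P|
\end{equation}
for each bounded interval $I$ and each $E\subset I$ of positive measure, with $C$ absolute. It is usually stated for constant $Q_k$. The general case follows by letting frequencies coalesce. In particular,
\begin{equation}\label{eq:growth}
|P(s)|\le C_L(1+|s|)^L\sup_{[-1,1]}|P|.
\end{equation}

\begin{lemma}\label{lem:line}
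Let $P_n$ be exponential polynomials of order at most $L$ whose frequencies are uniformly bounded above. Let $t_n\ge0$ and $\max(t_n,\sup_{[-1,1]}|P_n|)=1$. Let $G$ be measurable and not a.e.\ zero, and suppose that
\[
2\re(\overline{P_n}G)+t_n|G|^2\to0\qquad\text{a.e.\ on }\R.
\]
\begin{enumerate}[(a)]
\item Along a subsequence, $t_n\to t$ and $P_n\to P$ locally uniformly. The limit $P$ is a nonzero exponential polynomial, each of its frequencies is a limit of frequencies of $P_n$, and
\begin{equation}\label{eq:limit}
2\re(\overline PG)+t|G|^2=0\quad\text{a.e.}
\end{equation}
\item If $G\in L^2((1+|s|)^{-2d-1}\mathrm{d}s)$ has spectrum in $[a,\infty)$ with $a$ finite, then $P$ has a frequency in $[a,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $t_n$ converges and each frequency, listed with multiplicity, converges in $[-\infty,\infty)$. Write $P_n=P_n^0+R_n$, where $R_n$ collects the frequencies that tend to $-\infty$. For large $n$, $P_n^0$ is the convolution of $P_n$ with a fixed Schwartz function. By \eqref{eq:growth}, $R_n$ and each derivative of $P_n^0$ obey polynomial bounds that are uniform in $n$. Along a further subsequence, $P_n^0$ converges in $C^\infty_{\rm loc}$ to a function $P$. It solves $\prod_k(\partial_s-\ii\omega_k)P=0$, where the $\omega_k$ are the finite limiting frequencies.

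The spectra of both $R_n$ and $R_n^2$ escape to $-\infty$. Both sequences therefore tend to zero weak-$*$ in $L^\infty$ of every bounded interval. Let $E$ be a bounded set of positive measure on which $|G|$ is bounded above and away from zero. On $E$ the sequence $\re(\overline{R_n}G)$ converges boundedly a.e., and its weak limit is zero. So it tends to zero in $L^2(E)$, and
\[
\int_E|R_nG|^2=2\int_E\bigl(\re(\overline{R_n}G)\bigr)^2-\re\int_E\overline{R_n^2}\,G^2\to0.
\]
By Chebyshev's inequality and \eqref{eq:nazarov}, $R_n\to0$ locally uniformly. This proves the convergence and \eqref{eq:limit}. If $P=0$, then $t=1$, and \eqref{eq:limit} gives $G=0$. Hence $P\neq0$.

For (b), suppose that all frequencies of $P$ are smaller than $a$. Then $\overline PG$ has spectrum in $[\varepsilon,\infty)$ for some $\varepsilon>0$. Integrating \eqref{eq:limit} against an a.e.\ positive Schwartz function with spectrum in $(-\varepsilon,\varepsilon)$ gives $t=0$. Thus $\overline PG=-P\overline G$. The two sides have disjoint spectra, so $G=0$, a contradiction.
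\end{proof}

\subsection{Finishing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realization for which the conclusions of Lemma~\ref{lem:signal} and Proposition~\ref{prop:structure} hold, and for which $\Omega_r$ holds for all large $r$. Suppose that $C_g(f)=\infty$, and take the objects given by Proposition~\ref{prop:reduction}. Write $F_n(y;s)$ for $F_n^{\theta_n}(y;s)$, and similarly for other functions indexed by $n$. Let
\[
\kappa_n=r_n^{-1/5},\qquad\Sigma=\{y:H(y)\neq0\}.
\]
The set $\Sigma$ has positive measure. By continuity of translation,
\begin{equation}\label{eq:conv}
\begin{aligned}
H_n(y;s)&\to H^\theta(y;s),&\qquad D_n(y;s)&\to0,\\
H_n(y;\kappa_ns)&\to H(y),&D_n(y;\kappa_ns)&\to0
\end{aligned}
\end{equation}
in $L^2_{\rm loc}(\mathrm{d}y\,\mathrm{d}s)$. We pass to a subsequence along which these limits hold a.e.\ and
\begin{equation}\label{eq:level}
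\bigl(\log t_n+\Phi(r_n)\bigr)/\Phi'(r_n)\to t_*\in[-\infty,\infty].
\end{equation}

\medskip\noindent
\emph{Step 1: Slow and fast packets.}
There are at least $c\log r_n$ powers of two in $[r_n^{1/4},r_n^{3/10}]$, and a regular point has at most $N$ active noncentral indices. So we can choose such a power $T_n$ for which the set of regular $y$ having an active index with
\begin{equation}\label{eq:gap}
r_n-2T_n\le\theta_n\cdot\lambda<r_n-T_n
\end{equation}
has $\gamma$-measure $O(1/\log r_n)$. Pass to a subsequence along which these measures, and those of the bad sets in Proposition~\ref{prop:structure}, are summable. Then a.e.\ $y$ is, for all large $n$, regular and without an active index satisfying \eqref{eq:gap}. Also, a.e.\ tuple is exceptional for only finitely many $n$.

Call an index \emph{slow} if it is near and $\theta_n\cdot\lambda\ge r_n-T_n$, and \emph{fast} otherwise. This does not depend on $y$. Define $F_n^\flat$ in the same way as $F_n$, keeping only the slow terms of \eqref{eq:f}. By Corollary~\ref{cor:active}(a) and (b), for a.e.\ $y$ and large $n$ the active indices satisfy
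\begin{equation}\label{eq:split}
|\nu_j'|\le T_n+O(1)\quad\text{if $j$ is slow},\qquad\nu_j'\le-2T_n+O(1)\quad\text{if $j$ is fast}.
\end{equation}

\medskip\noindent
\emph{Step 2: The fast packets are negligible on $\Sigma$.}
Fix $y\in\Sigma$ outside a null set, and put
\[
P_n(s)=\sum_j\pi_j(\kappa_ns),\qquad\rho_n=\max\Bigl(t_n,\sup_{[-1,1]}|P_n|\Bigr).
\]
All central indices share one frequency, so $P_n$ has order at most $N(N+1)$. Its frequencies are uniformly bounded above by Corollary~\ref{cor:active}(a). Since $\kappa_n=o(r_n^{-1/6})$, \eqref{eq:regular} gives $\rho_n\ge\frac12r^{-6d}M$ and
\[
F_n(y;\kappa_ns)=P_n(s)+o(\rho_n),\qquad F_n^\flat(y;\kappa_ns)=P_n^\flat(s)+o(\rho_n)
\]
locally uniformly in $s$. Here $P_n^\flat$ is the slow part of $P_n$.

Divide \eqref{eq:identity} by $\rho_n$ and use \eqref{eq:growth} and \eqref{eq:conv}. We find that $P_n/\rho_n$ and $t_n/\rho_n$ satisfy the hypotheses of Lemma~\ref{lem:line}, with the constant function $G=H(y)$. So each subsequence has a further subsequence along which $P_n/\rho_n\to P\neq0$ locally uniformly.

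Let $\psi$ be a Schwartz function whose Fourier multiplier is $1$ on $[-\frac43,\frac43]$ and $0$ outside $[-\frac53,\frac53]$. By \eqref{eq:split}, $P_n^\flat$ is the convolution of $P_n$ with $\kappa_nT_n\psi(\kappa_nT_n\,\cdot)$. This is an approximate identity, because $\kappa_nT_n\to\infty$. By \eqref{eq:growth}, we also have $P_n^\flat/\rho_n\to P$ locally uniformly.

Let $Z_n=\min(1,|F_n^\flat/F_n-1|)$, with $Z_n=1$ where $F_n=0$. Since $P\ne0$ a.e., we have shown that, along the full sequence,
\[
\int_0^1Z_n(y-\kappa_nsJ\theta_n)\dd s\to0\qquad\text{for a.e. }y\in\Sigma.
\]
Multiply by $|H(y)|$, integrate over a ball and use continuity of translation. This gives $Z_nH\to0$ in $L^1_{\rm loc}$. In turn, $Z_n(y-sJ\theta_n)H(y-sJ\theta)\to0$ in $L^1_{\rm loc}(\mathrm{d}y\,\mathrm{d}s)$. After passing to one more subsequence, we have for a.e.\ $y\in\Sigma$ that
\begin{equation}\label{eq:slow}
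\frac{F_n^\flat(y;s)}{F_n(y;s)}\to1\qquad\text{at $s=0$ and at a.e.\ $s$ with }H^\theta(y;s)\neq0.
\end{equation}

\medskip\noindent
\emph{Step 3: Some slow frequency tends to $a$.}
Fix $y\in\Sigma$ outside a null set. By Fubini's theorem we may assume that $G=H^\theta(y;\cdot)$ is not a.e.\ zero. We now redefine
\[
P_n(s)=\sum_{j\text{ slow}}\pi_j(s),\qquad\rho_n=\max\Bigl(t_n,\sup_{[-1,1]}|P_n|\Bigr).
\]
Slow indices have $\ell_j=r_n^{\alpha/4}\to\infty$. By \eqref{eq:regular} and by \eqref{eq:slow} at $s=0$, we have $\rho_n\ge\frac12r^{-6d}M$ and $F_n^\flat(y;s)=P_n(s)+o(\rho_n)$ locally uniformly. By \eqref{eq:identity}, \eqref{eq:conv} and \eqref{eq:slow}, Lemma~\ref{lem:line} applies to $P_n/\rho_n$, $t_n/\rho_n$ and $G$, along any subsequence.

By Corollary~\ref{cor:active}(a), all frequencies of the nonzero limit $P$ are at most $a$. Hence $a$ is finite. By Proposition~\ref{prop:reduction}(b) and Lemma~\ref{lem:line}(b), $a$ is a frequency of $P$. Since the subsequence was arbitrary, there are slow indices $j_n(y)=(\mu_n(y),\lambda_n(y))$, active at $y$, whose frequencies tend to $a$. Equivalently,
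\begin{equation}\label{eq:edge}
\theta_n\cdot\lambda_n(y)-r_n\to a+\theta\cdot y.
\end{equation}

\medskip\noindent
\emph{Step 4: The contradiction.}
Let $\Sigma'$ be the set of $y\in\Sigma$ that are simple for only finitely many $n$. For a.e.\ tuple in $(\Sigma')^{6N}$, the numbers $\theta\cdot y_k$ are distinct. By \eqref{eq:edge}, the indices $j_n(y_k)$ are then distinct for large $n$, so the tuple is exceptional for all large $n$. By Step 1, $\Sigma'$ is a null set.

Thus, for a.e.\ $y\in\Sigma$, we can run Step 3 along a subsequence on which $y$ is simple. The only active index is then $j_n(y)$. By \eqref{eq:regular} and \eqref{eq:simple}, the limit is $P(s)=c\,\ee^{\ii as}$ with $c\neq0$, and $\rho_n$ is comparable to $|F_n(y)|$.

Let $t=\lim t_n/\rho_n$. If $t>0$, then $\log t_n=\log M_n(y)+O(\log r_n)$ by \eqref{eq:regular}. Corollary~\ref{cor:active}(c) and \eqref{eq:level} then give $\theta\cdot y=-a-t_*$. This happens only on a null set of $y$.

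For the remaining $y$ we have $t=0$. By \eqref{eq:limit}, the function $\overline c\,\ee^{-\ii as}H^\theta(y;s)$ is purely imaginary. Its spectrum is therefore symmetric about $0$. It is also contained in $[0,\infty)$, so it is contained in $\{0\}$.

Hence $H^\theta(y;\cdot)$ has spectrum in $\{a\}$ for a.e.\ $y\in\Sigma$. This property depends only on the line $y+\R J\theta$, and it is trivial for lines on which $H$ vanishes a.e. It therefore holds for a.e.\ $y\in\R^{2d}$, contradicting Proposition~\ref{prop:reduction}(c).
\end{proof}

\section{Comments and extensions}

\subsection{Further questions}
Theorem~\ref{thm:main} shows that the existence of stable signals does not depend on the window. We do not know the answers to the following questions.
\begin{enumerate}
\item Is $\inf_{f\ne0}C_g(f)$ bounded uniformly over windows of norm one?
\item Can a single nonzero signal be stable for every nonzero window? By Theorem~\ref{thm:hermite}, such a signal cannot lie in the Hermite span.
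\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:hermite}}
We perturb the window so that, in a distant part of phase space, the transform of $f$ has almost the same phase as the transform of a Gaussian placed there. Adding a small imaginary multiple of that Gaussian to $f$ then barely changes the modulus.

The Bargmann transform identifies $L^2(\R^d)$ with the Fock space of entire functions that are square integrable for $\pi^{-d}\ee^{-|\zeta|^2}$. It takes the Hermite span to the polynomials. It takes the operators $W(z)$ to the operators
\[
W_wG(\zeta)=\ee^{\overline w\cdot\zeta-|w|^2/2}G(\zeta-w),\qquad w\in\C^d,
\]
where the dot product is bilinear. Up to complex conjugation and a linear change of variables, the STFT of $P$ with window $G$ is $\V_GP(w)=\langle G,W_wP\rangle$. If $P$ is a polynomial and $P^*$ has the conjugate coefficients, then
\begin{equation}\label{eq:fock}
\V_GP(w)=\ee^{-|w|^2/2}\bigl(P^*(\partial-\overline w)G\bigr)(w).
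\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
\emph{Step 1: The Baire reduction.}
Fix integers $l\ge0$ and $k\ge1$ and a unit vector $\omega\in\C^d$. Let $K$ be the compact set of unit norm polynomials $P$ of degree $l$ whose top homogeneous part satisfies $|P_l(\omega)|\ge1/k$. Countably many such sets cover all polynomials of norm one, and $C_G(P)$ is unchanged when $P$ is rescaled. For each $n$, the set
\[
\{G:C_G(P)\le n\text{ for some }P\in K\}
\]
is closed. By Baire's theorem it suffices to show that it has empty interior. We fix a nonzero polynomial $G$ and construct $G_t\to G$ with $\inf_{P\in K}C_{G_t}(P)\to\infty$.

\medskip\noindent
\emph{Step 2: The perturbed window.}
For large $t$, put
\[
b=t\omega,\qquad T_t(u)=\sum_{0\le n\le t^{3/2}}\frac{(-2\overline b\cdot u)^n}{n!},\qquad G_t=G+\ee^{-t^2/4}W_b(T_tG).
\]
Since $\|T_tG\|\le\exp(Ct^{3/2}\log t)$, we have $G_t\to G$ in norm. Also $\ee^{2\overline b\cdot u}T_t(u)\to1$ locally uniformly. Hence
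\[
G_t(b+u)=\ee^{t^2/4-\overline b\cdot u}R_t(u),
\]
where the entire functions $R_t$ tend to $G$ locally uniformly, and thus with all derivatives. By \eqref{eq:fock},
\begin{equation}\label{eq:phase1}
\V_{G_t}P(b+u)=\ee^{t^2/4-|b+u|^2/2}\,\ee^{-\overline b\cdot u}\,(-2t)^l\bigl(\overline{P_l(\omega)}\,G(u)+o(1)\bigr),
\end{equation}
locally uniformly in $u$ and uniformly in $P\in K$. A direct computation gives
\begin{equation}\label{eq:phase2}
\V_G(W_{-b}1)(b+u)=\ee^{-\ii\im(\overline b\cdot u)}\,\ee^{-|u|^2/2}\,G(u).
\end{equation}
Off the zeros of $G$, the phases of \eqref{eq:phase1} and \eqref{eq:phase2} agree in the limit, up to a constant that depends on $P$.

\medskip\noindent
\emph{Step 3: The instability.}
The function $\V_{G_t}P$ is real analytic and nonzero, so its phase $s_t=\V_{G_t}P/|\V_{G_t}P|$ is defined a.e. Let $h_t=c_PW_{-b}1$, where the unimodular constant $c_P$ is chosen to make the limiting phase difference $\pi/2$. Dominated convergence in $u$ and $\|G_t-G\|\to0$ give
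\[
\|\re(\overline{s_t}\,\V_{G_t}h_t)\|\to0\qquad\text{uniformly in }P\in K.
\]
If $C_{G_t}(P)$ is finite, apply \eqref{eq:def} to $P$ and $P+\tau h_t$, divide by $\tau$ and let $\tau\downarrow0$. We obtain
\[
\operatorname{dist}(h_t,\C P)\le C_{G_t}(P)\,\|\re(\overline{s_t}\,\V_{G_t}h_t)\|.
\]
The unit vectors $W_{-b}1$ tend weakly to zero, so the left-hand side tends to $1$ uniformly on $K$. Therefore $\inf_{P\in K}C_{G_t}(P)\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin, \emph{Stable phase retrieval in infinite dimensions}, Found. Comput. Math. 19 (2019).

\bibitem{AG} R.~Alaifari and P.~Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. 49 (2017).

\bibitem{APTW} R.~Alaifari, B.~Pineau, M.~A.~Taylor and M.~Wellershoff, \emph{Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.

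\bibitem{AAFG} W.~Alharbi, S.~Alshabhi, D.~Freeman and D.~Ghoreishi, \emph{Locality and stability for phase retrieval}, Sampl. Theory Signal Process. Data Anal. 22 (2024).

\bibitem{BDPRT} S.~Bertolini, J.~de Dios Pont, B.~Pineau, J.~P.~G.~Ramos and M.~A.~Taylor, \emph{$L^2$-Stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem{BR} C.~Bortolotto and J.~P.~G.~Ramos, \emph{A complex-analytic proof of square-restricted stable phase retrieval in Fock space}, arXiv:2608.26365.

\bibitem{CCD} J.~Cahill, P.~G.~Casazza and I.~Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016).

\bibitem{Folland} G.~B.~Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{GR1} P.~Grohs and M.~Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, Comm. Pure Appl. Math. 72 (2019).

\bibitem{GR2} P.~Grohs and M.~Rathmair, \emph{Stable Gabor phase retrieval for multivariate functions}, J. Eur. Math. Soc. 24 (2022).

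\bibitem{MPX} G.~L.~Miller, R.~Peng and S.~C.~Xu, \emph{Parallel graph decompositions using random shifts}, Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures, 2013.

\bibitem{Nazarov} F.~L.~Nazarov, \emph{Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, Algebra i Analiz 5 (1993); English translation in St. Petersburg Math. J. 5 (1994).

\bibitem{Rathmair} M.~Rathmair, \emph{Stable STFT phase retrieval and Poincar\'e inequalities}, arXiv:2407.00398.

\end{thebibliography}

\end{document}
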